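\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[parfill]{parskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\def\norm#1{\|#1\|}
\def\ip#1{\langle #1\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{Instance Optimality of Greedy Kaczmarz Algorithms, and the Growth of the Orthogonality Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy Kaczmarz methods solve a system of constraints by repeatedly projecting onto the most violated one. Nutini et al.\ [arXiv:1612.07838] gave convergence rates for these methods and proposed the orthogonality graph as a tool for studying several steps at once. Rather than bounding the rate from the worst starting point, in this paper we compare greedy selection with the best sequence of projections for the given problem and starting point. We show that the volume growth of the graph decides this comparison. On any family of graphs, and for a fixed small Hoffman constant, greedy selection matches the best $N$ projections to tolerance $\epsilon$ in $N\epsilon^{-o(1)}$ steps if and only if the growth is subexponential. It does so in $N\,\mathrm{polylog}(1/\epsilon)$ steps if and only if the growth is polynomial. The upper bounds do not depend on the size of the system. They hold for equalities, inequalities and general convex constraints, and rest on a proof that a global Hoffman bound always implies a local one. The lower bounds already hold for linear systems that two projections solve exactly.
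\end{abstract}

\section{Greedy Kaczmarz Methods}

The method of \citet{kaczmarz} solves a consistent linear system by projecting onto one equation at a time. \citet{agmon} and \citet{motzkin} applied the same idea to linear inequalities, and \citet{gubin} studied it for convex sets. In each case a \emph{selection rule} decides which constraint to use next. Random selection has a simple linear rate \citep{strohmer}. Greedy selection takes the most violated constraint, and on sparse problems it often needs far fewer iterations.

\citet{nutini} bounded the rates of the greedy rules in terms of Hoffman constants. They observed that for equations the maximum distance rule is optimal if only one iteration is allowed. To look beyond one iteration they introduced the \emph{orthogonality graph}, and used it to control the row norms that occur in a greedy run. Later work analyzes sampled and randomized greedy rules \citep{deloera,baiwu,haddock,gower} and random rules that use the graph \citep{yaniv}. These analyses bound the factor by which an iteration reduces the total error. They leave open the multi-step form of the observation above: \emph{is a greedy run nearly as good as the best run for the problem at hand?} For $m$ independent equations, no rule can halve the error from every starting point in $o(m)$ steps, while the best run from a given point may take two. So a worst-case rate cannot answer this question.

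The closest earlier results come from approximation theory, since for equations the maximum distance rule is matching pursuit with the rows as dictionary. \citet{devore} gave a dictionary in which matching pursuit converges only polynomially on a sum of two elements, and \citet{klusowski} found its worst-case exponent over all dictionaries. \citet{livshitz} showed that it attains the optimal rates on $\ell_p$ classes, $1\le p<2$, when the cumulative coherence is below $1/3$, and that finite cumulative coherence is not enough. Near-best sparse approximation is known for methods that add least squares solves or coarsening steps \citep{zhang,cohen}. Size-independent bounds are also known for relaxation methods on PageRank systems, where a maximum principle is available \citep{andersen}. None of these results covers inequalities.

In this work we determine the graphs on which the answer is yes. In the next section we describe the problems we consider, and in Section~\ref{sec:price} we state the characterization. Section~\ref{sec:hoffman} shows that Hoffman bounds can be localized. Section~\ref{sec:multi} uses this to show that a greedy step decreases \emph{every} slowly-weighted distance to the feasible set, which gives the upper bounds. Section~\ref{sec:lower} gives the lower bounds. All proofs are in the appendix.

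\section{Problems of Interest}\label{sec:problems}

We want to find a point in
\[
S=C_1\cap\dots\cap C_m\neq\emptyset ,
\]
where each $C_i\subseteq\R^n$ is closed and convex, and membership in $C_i$ depends only on the variables in a set $J_i$. We discard variables that lie in no $J_i$. The main examples are $a_i^Tx=b_i$ and $a_i^Tx\le b_i$, with $J_i$ the support of $a_i$. Blocks of equations and nonlinear constraints are also allowed.

We write $d(x,C)$ for Euclidean distance, and define the residuals and their maximum by
\[
r_i(x)=d(x,C_i),\qquad \tau(x)=\max_i r_i(x).
\]
We say that the system has \emph{Hoffman constant} $\sigma\in(0,1]$ if
\begin{equation}\label{hoffman}
\sigma\, d(x,S)\le\norm{r(x)}\qquad\text{for all }x\in\R^n .
\end{equation}
Every consistent system of linear equalities and inequalities has such a constant \citep{hoffman}. For equalities, \eqref{hoffman} says that the non-zero singular values of the row-normalized matrix are at least $\sigma$. For general convex sets it is called linear regularity \citep{bauschke}. We need \eqref{hoffman} only for the given system, and the constraints may be redundant or degenerate.

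The \emph{orthogonality graph} has nodes $1,\dots,m$, with an edge between distinct $i$ and $j$ when $J_i\cap J_j\ne\emptyset$. This is the version that \citet{nutini} propose for sparse matrices, in which rows that share a variable are treated as non-orthogonal. In our lower bounds it coincides with the graph of non-zero inner products. We write $\dist$ for distance in this graph.

Let $\mathcal G$ be any family of graphs. A system is \emph{on $\mathcal G$} if its orthogonality graph is isomorphic to a subgraph of a member of $\mathcal G$. The \emph{growth function} $V(R)$ is the supremum of the number of nodes in a ball of radius $R$ in a member of $\mathcal G$. The growth is \emph{subexponential} if $\log V(R)=o(R)$. In that case the quantities
\[
g=V(1),\qquad Z(\alpha)=\sum_{R\ge0}V(R)e^{-\alpha R}\quad(\alpha>0)
\]
are finite, and $\sum_j e^{-\alpha\dist(i,j)}\le Z(\alpha)$ for every node $i$. Banded systems, image models and regular meshes have polynomial growth. Binary trees and expanders have exponential growth.

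\section{Selection Rules and the Price of Greed}\label{sec:price}

Starting from $x^0$, iteration $k$ selects a constraint $i_k$ and sets $x^{k+1}=P_{i_k}x^k$, where $P_i$ is the projection onto $C_i$. For $\gamma\in(0,1]$ we call a run \emph{$\gamma$-greedy} if
\[
r_{i_k}(x^k)\ge\gamma\,\tau(x^k)\qquad\text{for all }k .
\]
The maximum distance (MD) rule is the case $\gamma=1$. For linear constraints the maximum residual rule has $\gamma=\min_i\norm{a_i}/\max_i\norm{a_i}$, and the rule of \citet{baiwu} has $\gamma=1/\sqrt2$. With a max-heap, an MD iteration costs at most $g$ residual evaluations and $O(g\log m)$ heap operations.

Our benchmark is the best sequence of $N$ projections, chosen with full knowledge of the problem:
\[
\OPT_N=\min_{j_1,\dots,j_N}d(P_{j_N}\cdots P_{j_1}x^0,S),\qquad \OPT_0=d_0=d(x^0,S).
\]
No run of any cyclic, random or adaptive rule does better. Given $\mathcal G$ and $\sigma$, the \emph{price of greed} $P(\epsilon)$ is the infimum of the numbers $P\ge1$ such that
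\begin{equation}\label{compete}
d(x^k,S)\le\OPT_N+\epsilon\,d_0
\end{equation}
whenever $N\ge1$ and $k\ge PN$. This must hold for every system on $\mathcal G$ with Hoffman constant $\sigma$, every $x^0$, and every run of the MD rule. The corresponding quantity for uniform random selection is infinite, since even on a diagonal system it takes about $m$ steps to find a single violated equation.

We also say that MD is \emph{rate optimal} on $\mathcal G$ if for every $s>0$ there is a constant $C_s$ such that, for all of these runs and all $B>0$,
\begin{equation}\label{rateopt}
\OPT_N\le B(N+1)^{-s}\ \text{ for all }N\ge0\quad\Longrightarrow\quad d(x^k,S)\le C_sB(k+1)^{-s}\ \text{ for all }k\ge0 .
\end{equation}

\begin{theorem}\label{thm:main}
There is an absolute constant $\sigma_0>0$ such that, for every family $\mathcal G$ and every $\sigma\in(0,\sigma_0]$, the following are equivalent:
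\begin{enumerate}
\item[(i)] $\mathcal G$ has subexponential growth;
\item[(ii)] $P(\epsilon)=\epsilon^{-o(1)}$ as $\epsilon\to0$;
\item[(iii)] the MD rule is rate optimal on $\mathcal G$.
\end{enumerate}
Further, $P(\epsilon)$ is bounded by a polynomial in $\log(1/\epsilon)$ if and only if $\mathcal G$ has polynomial growth. The bounds in Table~\ref{table} hold for all small $\epsilon$.
\end{theorem}

\begin{table}[h!]
\centering
\caption{The Price of Greed. Here $\ell=\log(2/\epsilon)$, and $c,C>0$ depend only on $\mathcal G$ and $\sigma$.}\label{table}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|}
\hline
Family $\mathcal G$ & Lower bound & Upper bound\\ \hline
The lattice $\mathbb Z^d$ & $c\,\ell^{d+1}$ & $C\ell^{d+1}$\\ \hline
$V$ subexponential and unbounded & $c\,\ell\,V(c\ell)^c$ & $C\ell\,V(C\ell)$\\ \hline
Bounded degree, $V$ not subexponential & $\epsilon^{-c}$ & \\ \hline
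Unbounded degree & $c\,\epsilon^{-2}$ & \\ \hline
\end{tabular}
\end{table}

The upper bounds hold for every $\sigma\in(0,1]$ and, with constants depending on $\gamma$, for every $\gamma$-greedy run. Only the lower bounds use $\sigma\le\sigma_0$.

\section{Localized Hoffman Bounds}\label{sec:hoffman}

In this section and the next, $\mathcal G$ has subexponential growth.

\subsection{Weighted Projections}

A \emph{weight} is a non-zero vector $w\ge0$ indexed by the nodes, and $|w|=\sum_iw_i$. We call it \emph{$\alpha$-slow} if $w_i\le e^{\alpha}w_j$ whenever $i$ and $j$ are adjacent. The basic example is $w_i=e^{-\alpha\dist(v,i)}$, which is concentrated near the node $v$.

To weight the variables, we give each variable $j$ an \emph{owner} $o(j)$ with $j\in J_{o(j)}$. For vectors $u\in\R^n$ and residuals $r\in\R^m$ we put
\[
\norm u_w^2=\sum_jw_{o(j)}u_j^2,\qquad \norm r_w^2=\sum_iw_ir_i^2,\qquad E_w(x)=\inf_{z\in S}\norm{x-z}_w^2 .
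\]
If $w$ is positive the infimum is attained at a unique point, the \emph{$w$-projection} of $x$.

The bound \eqref{hoffman} controls only the total distance to $S$. On its face it allows the projection onto $S$ to move one variable by as much as $\sqrt m\,\tau(x)/\sigma$. In Appendix~\ref{app:hoffman} we show that this does not happen.

\begin{theorem}\label{thm:hoffman}
Suppose \eqref{hoffman} holds. Let $K_1=140g/\sigma^3$, $\alpha_1=1/(16\sqrt g\,K_1)$ and $K=K_1\sqrt{27Z(\alpha_1)}$. For every $x$ and every $\alpha_1$-slow weight $w$,
\begin{equation}\label{whoffman}
E_w(x)\le\frac4{\sigma^2}\norm{r(x)}_w^2 .
\end{equation}
If $w$ is also positive and $z$ is the $w$-projection of $x$, then $\norm{x-z}_\psi\le3K_1\norm{r(x)}_\psi$ for every $\alpha_1$-slow weight $\psi$. In particular,
\begin{equation}\label{sup}
\norm{(x-z)_{J_i}}\le K\tau(x)\qquad\text{for every }i .
\end{equation}
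\end{theorem}

For equalities this is a form of the decay of inverses of sparse matrices \citep{demko,jaffard}. The use of slowly varying weights goes back to \citet{combes}, and \citet{sjostrand} used slowly varying cutoffs to pass from $\ell_2$ bounds to local ones. \citet{shin} prove a related decay of sensitivities for nonlinear programs under a uniform linear independence condition on the active constraints. Theorem~\ref{thm:hoffman} needs neither smoothness nor independence, and its proof does not invert a matrix.

\subsection{Example: Strictly Feasible Systems}

Our bounds are most useful when $\sigma$ does not degrade with the size of the system. For bounded, strictly feasible systems the classic error bound of \citet{robinson} involves the diameter of $S$, which typically grows like $\sqrt m$. In Appendix~\ref{app:slater} we replace the diameter with a local quantity.

\begin{proposition}\label{prop:slater}
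Suppose each $C_i$ contains the ball of radius $\rho$ around a common point $z^\circ$, and $\norm{(z-z^\circ)_{J_i}}\le\Delta$ for all $z\in S$ and all $i$. Then \eqref{hoffman} holds with $\sigma=\rho/\bigl(2\Delta\, Z(\rho/(4\Delta))\bigr)$.
\end{proposition}

Thus the results below apply, with size-independent constants, to convex systems on $\mathcal G$ that have bounded variables, a bounded number of variables per constraint, and a fixed margin.

\section{Multi-Step Analysis}\label{sec:multi}

\subsection{Local Convergence Rates}

A projection never increases $d(x,S)$. It can increase $E_w$, by moving error towards nodes of larger weight. The amount moved is proportional to the step length times the nearby error, while the amount removed is the squared step length. By \eqref{sup}, a greedy step is never much shorter than the nearby error. So if the weight is slow enough, more is removed than is moved.

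\begin{theorem}\label{thm:local}
Suppose \eqref{hoffman} holds and let $\alpha=\min\{\alpha_1,\gamma/(12K)\}$. For every $\gamma$-greedy run and every $\alpha$-slow weight $w$,
\begin{equation}\label{local}
E_w(x^{k+1})\le E_w(x^k)-\tfrac12w_{i_k}r_{i_k}(x^k)^2\le\left(1-\frac{\gamma^2\sigma^2}{8}\,\frac{w_{i_k}}{|w|}\right)E_w(x^k).
\end{equation}
\end{theorem}

We prove this and the next two theorems in Appendix~\ref{app:multi}. With $w\equiv1$ and $\gamma=1$, \eqref{local} is the familiar rate $1-\sigma^2/m$, up to the factor $8$. With $w_i=e^{-\alpha\dist(v,i)}$, the number $m$ is replaced by the constant $Z(\alpha)$. The weighted error near $v$ therefore never increases, and each selection of $v$ reduces it by a fixed factor. This holds for all $v$ at once.

\subsection{Competing with the Best Sequence}

The algorithm does not depend on $w$, so in the analysis we may build $w$ from the optimal sequence. We use one weight that is small near the constraints in that sequence, and another that is concentrated around them.

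\begin{theorem}\label{thm:compete}
There is a constant $C=C(V,\sigma,\gamma)$ such that every $\gamma$-greedy run satisfies \eqref{compete} for all $N\ge1$, all $\epsilon\in(0,1)$ and all
\[
k\ge C\,N\log(2/\epsilon)\,V\bigl(C\log(2/\epsilon)\bigr).
\]
\end{theorem}

The coefficient of $\OPT_N$ in \eqref{compete} is exactly one, and neither $m$ nor $n$ appears in the bound. If $V$ is bounded by a fixed polynomial, the proof gives a constant $C$ that is polynomial in $1/(\sigma\gamma)$.

\subsection{Polynomial Rates}

When $\OPT_N$ decays polynomially, the overhead in Theorem~\ref{thm:compete} can be reduced to a constant.

\begin{theorem}\label{thm:rates}
For every $s>0$ there is a constant $C_s=C_s(V,\sigma,\gamma)$ such that every $\gamma$-greedy run satisfies \eqref{rateopt}.
\end{theorem}

\section{Lower Bounds}\label{sec:lower}

\subsection{Bounded Degree}

For the converse we need a bad system inside \emph{any} given graph with large balls. We therefore work with trees, and we must allow arbitrarily long stretches without branching.

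Let $L=4\cdot81^2+3$. In a rooted tree, call a node with two children a \emph{fork}. We call the tree \emph{sparse} if every node has at most two children, and the forks are at distance at least $L$ from the root and from each other.

\begin{theorem}\label{thm:tree}
There are absolute constants $\sigma_0,C_0>0$ with the following property. Let $T$ be a sparse tree with $|T|\ge L$ nodes and depth at most $R$. There is a system of linear equations on $\{T\}$ with Hoffman constant $\sigma_0$, and a point $x^0\notin S$ with $\OPT_2=0$, such that every MD run satisfies
\[
d(x^k,S)\ge e^{-C_0R}d_0\qquad\text{for all }k\le R|T|/5 .
\]
\end{theorem}

The construction is in Appendix~\ref{app:tree}. We group the nodes into tightly coupled pairs, and couple the pairs weakly. A pair then behaves like a block with dry friction: it hardly moves unless the net force on it is comparable to the current maximum residual. A long line of displaced blocks has enough friction to drag the next block along. After one wrong step at the root, the displaced region advances by one pair each time the maximum residual falls by a fixed factor, and every pair in the region must be selected again.

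The following lemma, proved in Appendix~\ref{app:main}, finds sparse trees inside large balls.

\begin{lemma}\label{lem:subtree}
For each $g\ge1$ there is $c\in(0,1)$ such that every rooted tree with $\nu$ nodes and at most $g$ children per node has a sparse subtree with the same root and at least $\nu^c$ nodes.
\end{lemma}

\subsection{Unbounded Degree and Poor Conditioning}

A family with unbounded degree contains arbitrarily large stars. For these, a finite version of the example of \citet{devore} gives $P(\epsilon)\ge c\,\epsilon^{-2}$. The dependence on $\sigma$ in the upper bounds is also necessary: without a lower bound on $\sigma$, the price is at least $c\,\epsilon^{-2}$ on a path with three nodes. Appendix~\ref{app:main} gives both examples and completes the proof of Theorem~\ref{thm:main}.

\section{Discussion}

In this work we have characterized the sparsity patterns on which greedy projection methods are nearly optimal for every well-conditioned instance. With polynomial growth, no amount of planning or randomization improves on greedy selection by more than a polylogarithmic factor, in the sense of \eqref{compete}. With exponential growth, one wrong step can cost a power of $1/\epsilon$.

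We have not optimized the constants, and our $\sigma_0$ is extremely small. The best dependence on $\sigma$ remains open. For general subexponential families, our two bounds on $P(\epsilon)$ agree only up to powers and a rescaling of the radius. We also do not know whether the upper bounds for inequalities extend to dense rows whose graph of non-zero inner products is sparse.

\appendix
\section*{Appendix}

\section{Localized Hoffman Bounds}\label{app:hoffman}

We prove Theorem~\ref{thm:hoffman}. If $w$ is $\alpha$-slow then so is $w+\delta$ for every constant $\delta>0$, and $E_{w+\delta}(x)\downarrow E_w(x)$ as $\delta\downarrow0$. It is therefore enough to treat positive weights, both here and in Theorem~\ref{thm:local}.

For $u\in\R^n$, write $wu$ for the vector with entries $w_{o(j)}u_j$, and let $\ip{u,u'}_w=\ip{wu,u'}$. Put $p_i(x)=x-P_ix$. This vector is supported on $J_i$, has norm $r_i(x)$, and satisfies
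\begin{equation}\label{obtuse}
\ip{x-z,p_i(x)}\ge r_i(x)^2\qquad\text{for all }z\in S .
\end{equation}

\subsection*{Basic Estimates}

Let $w$ be $\alpha$-slow with $\alpha\le1$. If $j\in J_i$, then $o(j)$ is $i$ or a neighbour of $i$. Hence each variable lies in at most $g$ of the sets $J_i$, and
\begin{equation}\label{slow}
|w_{o(j)}-w_i|\le2\alpha w_i,\qquad w_i/3\le w_{o(j)}\le3w_i\qquad(j\in J_i).
\end{equation}
It follows that, for any $u$ and any vectors $p_i$ supported on $J_i$,
\begin{equation}\label{overlap}
\sum_iw_i\norm{u_{J_i}}^2\le3g\norm u_w^2,\qquad \Bigl\|\sum_ip_i\Bigr\|_w^2\le3g\sum_iw_i\norm{p_i}^2 .
\end{equation}

Now let $z\in S$, let $\chi\le1$ be an $\alpha$-slow weight, and put $x'=z+\chi(x-z)$. The function $r_i$ is convex, vanishes at $z$, and is a $1$-Lipschitz function of the variables in $J_i$. Comparing $x'$ with $z+\chi_i(x-z)$ gives
\[
r_i(x')\le\chi_ir_i(x)+2\alpha\chi_i\norm{(x-z)_{J_i}} .
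\]
So for any weight $\omega$ such that $\omega\chi^2$ is $1$-slow, \eqref{overlap} gives the cutoff estimate
\begin{equation}\label{cutoff}
\norm{r(x')}_\omega\le\norm{r(x)}_{\omega\chi^2}+4\alpha\sqrt g\,\norm{x-z}_{\omega\chi^2}.
\end{equation}

\subsection*{One Weight}

Let $\beta=\sigma/(32\sqrt g)$, and note that $3\alpha_1\le\beta$. We prove \eqref{whoffman} for all $\beta$-slow $w$. By scaling we may assume $w\le1$.

Let $\chi=\sqrt w$, and let $z$ be the $\chi$-projection of $x$. Then $\chi(x-z)$ is in the normal cone of $S$ at $z$. Therefore $z$ is the \emph{Euclidean} projection of $x'=z+\chi(x-z)$ onto $S$, and $d(x',S)=\norm{x-z}_w$. By \eqref{hoffman}, and by \eqref{cutoff} with $\omega\equiv1$,
\[
\sigma\norm{x-z}_w\le\norm{r(x')}\le\norm{r(x)}_w+\frac\sigma8\norm{x-z}_w .
\]
This implies \eqref{whoffman}.

\subsection*{All Weights at Once}

The feasible point just found depends on $w$. We now construct a single point $\Pi x\in S$ such that
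\begin{equation}\label{simul}
\norm{x-\Pi x}_w\le K_1\norm{r(x)}_w\qquad\text{for every $\beta$-slow }w .
\end{equation}
Consider the simultaneous projection (Cimmino) step
\[
x^+=x-\frac1{3g}\sum_ip_i(x).
\]
Fix a $\beta$-slow $w$. Let $z$ be the $w$-projection of $x$, and write $u=x-z$ and $r=r(x)$. By \eqref{obtuse}, \eqref{slow}, Cauchy--Schwarz, \eqref{overlap} and \eqref{whoffman},
\[
\Bigl\langle u,\sum_ip_i\Bigr\rangle_w\ge\norm r_w^2-2\beta\sum_iw_ir_i\norm{u_{J_i}}\ge\norm r_w^2-4\beta\sqrt g\,\norm r_w\norm u_w\ge\frac34\norm r_w^2 .
\]
Also $\norm{x^+-x}_w^2\le\norm r_w^2/(3g)$ by \eqref{overlap}. Expanding $\norm{x^+-z}_w^2$, we obtain
\[
E_w(x^+)\le E_w(x)-\frac{\norm r_w^2}{6g}\le\left(1-\frac{\sigma^2}{24g}\right)E_w(x).
\]
The first inequality also shows that $\norm{x^+-x}_w^2\le2E_w(x)$.

Taking $w\equiv1$, we see that repeating this step converges to a point $\Pi x\in S$. The iteration does not involve $w$. For any $\beta$-slow $w$, summing the step lengths gives
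\[
\norm{x-\Pi x}_w\le\frac{48g}{\sigma^2}\sqrt{2E_w(x)}\le\frac{96\sqrt2\,g}{\sigma^3}\norm{r(x)}_w ,
\]
which proves \eqref{simul}.

\subsection*{The Weighted Projection}

Let $w$ and $\psi$ be positive and $\alpha_1$-slow. Scale $\psi$ so that $\chi=\psi/w\le1$. Then $\chi$ is $2\alpha_1$-slow. The weight $\omega=w^2/\psi$ is $3\alpha_1$-slow, and $\omega\chi^2=\psi$.

Let $z$ be the $w$-projection of $x$, and put $u=x-z$ and $e=x-\Pi x$. We move $z$ towards $\Pi x$ and then restore feasibility:
\[
z'=z+\chi(\Pi x-z)=z+\chi(u-e),\qquad z''=\Pi z' .
\]
Since $r(\Pi x)=0$, the bounds \eqref{simul} and \eqref{cutoff} give
\[
\norm{z''-z'}_\omega\le8\alpha_1\sqrt g\,K_1\norm{u-e}_\psi=\tfrac12\norm{u-e}_\psi .
\]
We use the optimality of $z$, and then Cauchy--Schwarz with $w=\sqrt{\psi\omega}$:
\begin{align*}
0\ge\ip{u,z''-z}_w&=\ip{u,u-e}_\psi+\ip{u,z''-z'}_w\\
&\ge\norm u_\psi\left(\norm u_\psi-\norm e_\psi-\tfrac12\norm{u-e}_\psi\right).
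\end{align*}
Hence $\norm u_\psi\le3\norm e_\psi\le3K_1\norm{r(x)}_\psi$. By continuity this also holds when $\psi$ has zero entries. Taking $\psi=e^{-\alpha_1\dist(i,\cdot)}$ and using \eqref{slow},
\[
\norm{u_{J_i}}^2\le3\norm u_\psi^2\le27K_1^2Z(\alpha_1)\tau(x)^2 ,
\]
which is \eqref{sup}. \qed

\section{Strictly Feasible Systems}\label{app:slater}

We prove Proposition~\ref{prop:slater}. Let $z$ be the Euclidean projection of $x$ onto $S$, and let $u=x-z$. The sets $C_i$ have a common interior point, so $u=\sum_in_i$ with $n_i$ in the normal cone of $C_i$ at $z$ \citep[Corollary~23.8.1]{rockafellar}. Each $n_i$ is supported on $J_i$ and satisfies $\ip{n_i,z-z^\circ}\ge\rho\norm{n_i}$.

Let $\alpha=\rho/(4\Delta)\le1/4$. Fix a node $v$ and put $\chi=e^{-\alpha\dist(v,\cdot)}$. By \eqref{slow},
\[
\ip{n_i,z-z^\circ}_\chi\ge\chi_i\norm{n_i}(\rho-2\alpha\Delta)=\tfrac12\rho\,\chi_i\norm{n_i}.
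\]
Let $u^{(i)}$ be the part of $u$ owned by $i$. Summing over $i$ gives
\[
\tfrac12\rho\norm{n_v}\le\ip{u,z-z^\circ}_\chi\le\Delta\sum_ie^{-\alpha\dist(v,i)}\norm{u^{(i)}} .
\]
The symmetric matrix with entries $e^{-\alpha\dist(v,i)}$ has row sums at most $Z(\alpha)$, so its spectral norm is at most $Z(\alpha)$. Thus $(\sum_v\norm{n_v}^2)^{1/2}\le(2\Delta Z(\alpha)/\rho)\norm u$. Since $\ip{n_i,P_ix-z}\le0$,
\[
\norm u^2=\sum_i\ip{n_i,x-z}\le\sum_i\norm{n_i}\,r_i(x)\le\frac{2\Delta Z(\alpha)}\rho\norm u\,\norm{r(x)} .
\]
This is the claimed bound. \qed

\section{Multi-Step Analysis}\label{app:multi}

Throughout this section $\alpha$ is as in Theorem~\ref{thm:local}.

\subsection*{Local Convergence Rates}

We prove Theorem~\ref{thm:local}, for positive $w$. Write $i=i_k$, $p=p_i(x^k)$, $r=\norm p$ and $\tau=\tau(x^k)$. Let $u=x^k-z$, where $z$ is the $w$-projection of $x^k$. By \eqref{obtuse}, \eqref{slow} and \eqref{sup},
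\begin{align*}
E_w(x^{k+1})\le\norm{u-p}_w^2&\le E_w(x^k)-2w_ir^2+4\alpha w_irK\tau+(1+2\alpha)w_ir^2\\
&\le E_w(x^k)-w_ir^2\left(1-2\alpha-4\alpha K/\gamma\right).
\end{align*}
The last factor is at least $1/2$, because $K\ge1$ and $\alpha\le\gamma/(12K)$. The second inequality in \eqref{local} follows from $r\ge\gamma\tau$ and from \eqref{whoffman}, which gives $E_w(x^k)\le4|w|\tau^2/\sigma^2$. \qed

\subsection*{Competing with the Best Sequence}

We prove Theorem~\ref{thm:compete}. Let $y$ be the result of an optimal sequence of $N$ projections, and let $I$ be the set of constraints it uses. Projections do not increase the distance to any point of $S$, so $\norm{y-x^0}\le2d_0$. Define
\[
R=1+\left\lceil\frac2\alpha\log\frac4\epsilon\right\rceil,\qquad U=\{i:\dist(i,I)\le R\},
\]
so that $|U|\le NV(R)$. We use the two $\alpha$-slow weights
\[
w_i=e^{-\alpha\max\{R-\dist(i,I),\,0\}},\qquad w'_i=e^{-\alpha\dist(i,U)} .
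\]
Both are at most $1$. The first is positive and equals $1$ outside $U$. The second equals $1$ on $U$ and has $|w'|\le Z(\alpha)|U|$.

The vector $y-x^0$ is supported on variables whose owners are within distance $1$ of $I$. Therefore
\begin{equation}\label{start}
\sqrt{E_w(x^0)}\le d(y,S)+\norm{y-x^0}_w\le\OPT_N+2e^{-\alpha(R-1)/2}d_0\le\OPT_N+\frac{\epsilon d_0}2 .
\end{equation}

Put
\[
M_1=\left\lceil\frac{2K^2|U|}{\gamma^2}\right\rceil,\qquad M_2=\left\lceil\frac{16Z(\alpha)|U|}{\gamma^2\sigma^2}\log\frac2\epsilon\right\rceil .
\]
It suffices to prove \eqref{compete} for $k\ge2M_1+M_2$. Let $\theta=\tau(x^t)$ be the smallest of $\tau(x^0),\dots,\tau(x^{k-1})$. Each of the first $k$ steps has length at least $\gamma\theta$. Let $z$ be the $w$-projection of $x^t$. Applying \eqref{sup} to the variables owned by nodes of $U$,
\begin{equation}\label{split}
d(x^t,S)^2\le\norm{x^t-z}^2\le E_w(x^t)+K^2|U|\theta^2 .
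\end{equation}

\textbf{Case 1: at least $M_1$ of the first $k$ steps are outside $U$.} Each such step before time $t$ lowers $E_w$ by at least $\gamma^2\theta^2/2$. By \eqref{obtuse}, each such step from time $t$ on lowers $d(\cdot,S)^2$ by at least $\gamma^2\theta^2$. Neither quantity ever increases, so \eqref{split} gives
\[
d(x^k,S)^2\le E_w(x^0)+K^2|U|\theta^2-\tfrac12M_1\gamma^2\theta^2\le E_w(x^0).
\]

\textbf{Case 2: at least $M_1+M_2$ of the first $k$ steps are inside $U$.} By \eqref{local}, after the first $M_2$ of these steps we have $E_{w'}\le(\epsilon d_0/2)^2$. The next $M_1$ of them lower $E_{w'}$ by a total of at least $M_1\gamma^2\theta^2/2\ge K^2|U|\theta^2$. Since $E_{w'}\ge0$, it follows that $K^2|U|\theta^2\le(\epsilon d_0/2)^2$. Now \eqref{split} gives
\[
d(x^k,S)^2\le d(x^t,S)^2\le E_w(x^0)+(\epsilon d_0/2)^2 .
\]

One of the two cases must occur, and in both cases \eqref{start} yields \eqref{compete}. \qed

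\subsection*{Polynomial Rates}

We prove Theorem~\ref{thm:rates}. Define $p\in(0,2)$ by $1/p=s+1/2$, and let $C$ denote constants depending only on $V,\sigma,\gamma,s$. Write $\rho_j=r_j(x^0)$.

A sequence of $N$ projections changes at most $gN$ residuals, and $\norm{r(y)}^2\le g\,d(y,S)^2$ for every $y$. So after removing the $gN$ largest of the $\rho_j$, the squares of the others sum to at most $gB^2(N+1)^{-2s}$. Hence the $j$th largest is at most $CBj^{-1/p}$. For every $\theta>0$ this gives
\begin{equation}\label{weak}
\sum_{\rho_j\le\theta}\rho_j^2+\theta^{2-p/2}\sum_{\rho_j>\theta}\rho_j^{p/2}\le CB^p\theta^{2-p}.
\end{equation}

Let $E_v$ denote $E_w$ for $w=e^{-\alpha\dist(v,\cdot)}$, and let $e_v=\sqrt{E_v(x^0)}$. By \eqref{whoffman},
\begin{equation}\label{weak2}
\sum_v\min\{e_v^2,\theta^2\}\le C\sum_j\sum_v\min\{e^{-\alpha\dist(v,j)}\rho_j^2,\theta^2\}\le CB^p\theta^{2-p}.
\end{equation}
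The last step uses \eqref{weak} and the fact that the inner sum is bounded both by $Z(\alpha)\rho_j^2$ and by $Z(\alpha p/4)\rho_j^{p/2}\theta^{2-p/2}$. In particular, at most $C(B/\theta)^p$ nodes have $e_v\ge\theta$.

By \eqref{slow}, $r_v(x)^2\le3E_v(x)$ for all $x$. Let $c=\gamma^2\sigma^2/(8Z(\alpha))$. If $v$ is selected for the $j$th time at an iterate with $\tau\ge\theta$, then \eqref{local} gives
\[
\gamma^2\theta^2\le3(1-c)^{j-1}e_v^2 .
\]
For each $j$ this is possible for at most $C(B/\theta)^p(1-c)^{(j-1)p/2}$ nodes $v$. Summing over $j$, the whole run has at most $C(B/\theta)^p$ iterates with $\tau\ge\theta$.

Given $k\ge1$, take $\theta=C'Bk^{-1/p}$ with $C'$ large enough that this number is less than $k$. Then $\tau(x^t)<\theta$ for some $t<k$. By \eqref{hoffman}, the monotonicity of each $E_v$, and \eqref{weak2},
\[
\sigma^2d(x^k,S)^2\le\sum_vr_v(x^t)^2\le\sum_v\min\{3e_v^2,\theta^2\}\le CB^2k^{-2s}.
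\]
The case $k=0$ is the hypothesis with $N=0$. \qed

\section{Lower Bound on Trees}\label{app:tree}

We prove Theorem~\ref{thm:tree}. Fix the absolute constants
\[
h=81^2,\quad\kappa=\frac{16^{-h}}6,\quad q=\frac\kappa4,\quad\eta=\frac{\kappa q}{1000},\quad\mu=\kappa\eta,\quad M=\mu^{-2},
\]
so that $L=4h+3$.

\subsection*{The System}

The nodes of $T$ at depths $0,\dots,L-1$ form a path with no forks. Call its first three nodes $t_1,t_2,t_3$ the \emph{anchor}. Split the other nodes of $T$ into downward paths that each end in a leaf. Group the nodes of each path into consecutive \emph{pairs}, starting from the top, and delete the leaf if it is left over. At most two deleted leaves hang from each pair, so there are at least $|T|/5$ pairs.

A \emph{link} is a remaining edge that is not inside a pair or inside the anchor. Contracting each pair and the anchor gives a tree $\hat T$ whose edges are the links. Because $T$ is sparse, the following hold:
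\begin{itemize}
\item Each pair has at most three links.
\item A path of $h$ pairs contains at most one pair with three links.
\item The pairs at distances $1,\dots,2h$ from the anchor form a path.
\end{itemize}

Give each edge $uv$ a coefficient $c_{uv}$, equal to $M$ inside the anchor, $1$ inside a pair, and $\eta$ on a link. Put $\mu_v=1$ on the anchor and $\mu_v=\mu$ elsewhere. Let $A$ have a row for each remaining node, a column $\sqrt{c_{uv}}(e_u-e_v)$ for each edge, and a column $\sqrt{\mu_v}\,e_v$ for each node, where $e_v$ is a coordinate vector. The system is $Ax=0$. Two rows share a variable exactly when their nodes are adjacent. The matrix $H=AA^T$ acts by
\[
(Hy)_v=\mu_vy_v+\sum_{u\sim v}c_{uv}(y_v-y_u).
\]
We have $1\le H_{vv}\le2$ on pairs and $M\le H_{vv}\le2M+1$ on the anchor. Thus $H\succeq\mathrm{diag}(\mu_v)\succeq\mathrm{diag}(H_{vv})/(2M+1)$, and \eqref{hoffman} holds with $\sigma_0=(2M+1)^{-1/2}$.

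We write the iterates as $x=A^Ty$ and put $f=Hy$. Then $r_v=|f_v|/\sqrt{H_{vv}}$ and $d(x,S)^2=y^THy$. Selecting $v$ replaces $y_v$ by
\[
y_v-\frac{f_v}{H_{vv}}=\frac1{H_{vv}}\sum_{u\sim v}c_{uv}y_u .
\]
We start with $y=1$ at $t_1$ and $t_3$, and $y=0$ elsewhere. Selecting $t_1$ and then $t_3$ gives $y=0$, so $\OPT_2=0$. Along any run $y$ stays non-negative and $\max_vy_v$ does not increase.

Now consider an MD run. Let $\theta_j=2\mu q^j$, and let $k_j$ be the first time at which $\tau\le\theta_j$. These times are finite because the squared step lengths are summable.

Initially $r_{t_2}^2=4M^2/(2M+1)$ and every other squared residual is at most $M+2$, so the first step selects $t_2$. From then on, until an anchor node is selected again, we have $f_{t_2}=0$ and
\[
f_{t_1}=1+\frac M{2M+1},\qquad f_{t_1}\le f_{t_3}\le f_{t_1}+\eta .
\]
The anchor residuals are then at most $2/\sqrt M=\theta_0$. So no anchor node is selected again before time $k_0$, and
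\begin{equation}\label{anchor}
y_{t_3}=1\qquad\text{at time }k_0 .
\end{equation}

\subsection*{Estimates After Time $k_j$}

At time $k_j$ we have $|f|\le(2\theta_j/\mu)H\mathbf 1$ entrywise, since $(H\mathbf 1)_v=\mu_v$. The matrix $H$ is strictly diagonally dominant with non-positive off-diagonal entries, so $H^{-1}\ge0$ entrywise. Therefore
\begin{equation}\label{ymax}
0\le y_v\le2\theta_j/\mu\qquad\text{at all times }k\ge k_j .
\end{equation}

Let $s_v$ be the total variation of $y_v$ from time $k_j$ to any later time. Each selection of $v$ resets $f_v$ to zero, so $H_{vv}s_v\le|f_v|+\sum_{u\sim v}c_{uv}s_u$, with $f$ evaluated at time $k_j$. This says $Hs\le|f|$, and hence $s_v\le2\theta_j/\mu$ for all $v$.

For a pair $D=\{v,v'\}$, consider $Q_D=|f_v|+|f_{v'}|$. At time $k_j$ it is at most $4\theta_j$. A step inside $D$ does not increase it. Steps outside $D$ increase it by a total of at most $3\eta\cdot2\theta_j/\mu=6\theta_j/\kappa$. Thus, after time $k_j$,
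\begin{equation}\label{budget}
\text{$Q_D$, and the sum of all decreases of $Q_D$, are each at most $10\theta_j/\kappa$.}
\end{equation}
Together with \eqref{ymax} and the formula for $f_v$, this gives $|y_v-y_{v'}|\le20\theta_j/\kappa$.

Define the \emph{height} and the \emph{force} of a pair by
\[
Y_D=\tfrac12\eta(y_v+y_{v'}),\qquad F_D=f_v+f_{v'},
\]
and give the anchor the height $\eta y_{t_3}$. Put $\delta_j=20\eta\theta_j/\kappa=\theta_{j+1}/50$, so that $|\eta y_v-Y_D|\le\delta_j/2$ for $v\in D$. The edge inside $D$ cancels in $F_D$. So at all times $k\ge k_j$,
\begin{equation}\label{force}
F_D\le2\kappa Y_D+\sum_{D'\sim D}(Y_D-Y_{D'})+3\delta_j ,
\end{equation}
where the sum is over neighbours in $\hat T$. At time $k_j$ we also have $F_D\ge-4\theta_j$. Heights are non-negative, so for every pair $D$ and every neighbour $D'$,
\begin{equation}\label{drag}
Y_D\ge\tfrac14(Y_{D'}-5\theta_j)\qquad\text{at time }k_j .
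\end{equation}

\subsection*{A Long Path of Pairs Stays High}

\begin{lemma}\label{lem:friction}
Let $D_1,\dots,D_h$ be a path of pairs in $\hat T$ whose heights are all at least $\theta_j$ at time $k_j$. Then $Y_{D_1}\ge9\theta_{j+1}$ at time $k_{j+1}$.
\end{lemma}

\begin{proof}
Write $\theta=\theta_{j+1}$ and $\delta=\delta_j=\theta/50$.

We first construct a barrier. Choose $p\in\{1,\dots,h\}$ so that every $D_i$ with $i\ne p$ has at most two links. Let $\psi$ solve
\[
(2+\mathbf 1_{i=p})\psi_i-\psi_{i-1}-\psi_{i+1}=1\quad(1\le i\le h),\qquad\psi_0=\psi_{h+1}=0 .
\]
By the maximum principle, $0\le\psi_i\le i(h+1-i)/2\le h^2$. The sequence
\[
\xi_i=(h+1-i)+(h+1-p)\max\{p-i,0\}
\]
solves the homogeneous equations and has $\xi_{h+1}=0$. Summation by parts gives $\psi_1\xi_0=\sum_{i=1}^h\xi_i$, that is,
\[
\psi_1=\frac12\cdot\frac{(h+1)h+(h+1-p)p(p-1)}{(h+1)+(h+1-p)p}.
\]
If $p\le81$, this is at least $h/(2(1+p))\ge40$. If $p>81$, it is at least $\min\{h,p-1\}/2\ge40$.

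Put $\phi_{D_i}=\theta\psi_i/4$, and $\phi=0$ on the rest of $\hat T$. Then $\phi_{D_1}\ge10\theta$, and for every $D$ on the path,
\[
\phi_D\le h^2\theta/4\le\theta_j,\qquad\sum_{D'\sim D}(\phi_D-\phi_{D'})\le\theta/4 .
\]

Next we classify the steps that lower a height. A step at $v\in D=\{v,v'\}$ lowers $Y_D$ only if $f_v>0$, and it then lowers $Y_D$ by at most $\eta f_v/2$. By \eqref{budget} this is at most $\delta/2$. Call such a step \emph{ordinary} if $F_D\ge f_v/2$, and \emph{exceptional} otherwise.

In an exceptional step $f_{v'}<-f_v/2$, and $f_{v'}$ increases by at most $f_v$. So $|f_{v'}|$ does not increase, and $Q_D$ drops by at least $f_v$. By \eqref{budget}, all exceptional steps after time $k_j$ together lower $Y_D$ by at most $\delta/2$. Let $\tilde Y_D$ be $Y_D$ plus the amount lost in exceptional steps since time $k_j$. Then $Y_D\le\tilde Y_D\le Y_D+\delta/2$, and only ordinary steps lower $\tilde Y_D$.

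We claim that $\tilde Y_D\ge\phi_D-\delta/2$ for every $D$ on the path, at all times from $k_j$ to $k_{j+1}$. This holds at time $k_j$. Consider the first step that violates it, which must be an ordinary step at some $v\in D$. Just before this step, $Y_D\le\tilde Y_D<\phi_D$, while $Y_{D'}\ge\phi_{D'}-\delta$ for every node $D'$ of $\hat T$. So \eqref{force} gives
\[
F_D\le2\kappa\phi_D+\frac\theta4+6\delta\le\left(\frac{\kappa h^2}2+\frac14+\frac6{50}\right)\theta<\frac\theta2 .
\]
On the other hand, the step is an ordinary MD step taken before time $k_{j+1}$, so $F_D\ge f_v/2\ge r_v/2>\theta/2$. This contradiction proves the claim. At time $k_{j+1}$ we therefore have $Y_{D_1}\ge10\theta-\delta\ge9\theta$.
\end{proof}

\subsection*{Counting the Steps}

Let $\mathcal S_j$ be the set of pairs within distance $2h+j$ of the anchor in $\hat T$. We show by induction that
\begin{equation}\label{front}
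Y_D\ge\theta_j\qquad\text{for all }D\in\mathcal S_j\text{, at time }k_j .
\end{equation}

At time $k_0$ the anchor has height $\eta$, by \eqref{anchor}. By \eqref{drag}, the quantity $Y+2\theta_0$ falls by at most a factor of $4$ along each link leading away from the anchor. So on $\mathcal S_0$ we have $Y_D\ge16^{-h}\eta-2\theta_0=\theta_0$.

Suppose \eqref{front} holds for $j$. Each pair in $\mathcal S_j$ is an end of a path of $h$ pairs in $\mathcal S_j$: we walk towards the anchor if the pair is at distance at least $h$ from it, and away from the anchor otherwise. By Lemma~\ref{lem:friction}, all heights in $\mathcal S_j$ are at least $9\theta_{j+1}$ at time $k_{j+1}$. Then \eqref{drag} gives \eqref{front} for $j+1$.

By \eqref{ymax}, every height at time $k_{j+1}$ is at most $2\theta_{j+1}/\kappa=\theta_j/2$. Comparing with \eqref{front}, each pair in $\mathcal S_j$ has a node selected between times $k_j$ and $k_{j+1}$. For $j\ge R$ the set $\mathcal S_j$ contains all pairs, so
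\[
k_{2R}\ge R|T|/5 .
\]
At time $k_{2R}$ some $y_v$ is at least $\theta_{2R}/\eta$, so $d(x^{k_{2R}},S)^2\ge\mu\theta_{2R}^2/\eta^2$. Also $d_0^2\le3M$. Hence $d(x^{k_{2R}},S)\ge e^{-C_0R}d_0$ for an absolute constant $C_0$. The distance to $S$ never increases, and the theorem follows. \qed

\section{The Price of Greed}\label{app:main}

\subsection*{Finding Sparse Subtrees}

We prove Lemma~\ref{lem:subtree} by induction on $\nu$, with $\nu_*=4gL(2g)^L$ and $c=\log2/\log\nu_*$. If $\nu\le\nu_*$, the root together with one child (if there is one) suffices.

Let $\nu>\nu_*$. Follow the path $v_0,v_1,\dots$ from the root that always moves to a child with the largest subtree, and let $\nu_t$ be the size of the subtree at $v_t$. If $\nu_t\ge2$ then $\nu_{t+1}\ge\nu_t/(2g)$. So $v_L$ exists and $\nu_L\ge\nu/(2g)^L$. Let $t>L$ be the first index with $\nu_t\le\nu_L/2$. Then $\nu_t\ge\nu_L/(4g)\ge\nu/\nu_*$.

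For $L\le s<t$, let $n_s$ be the size of the largest subtree hanging off the path at $v_s$, with $n_s=0$ if there is none. Then $\sum_s(1+gn_s)\ge\nu_L-\nu_t\ge\nu_L/2$. So the set $I$ of these indices in some residue class modulo $L$ satisfies
\[
\sum_{s\in I}(1+n_s)\ge\frac{\nu_L}{2gL}\ge\frac\nu{\nu_*}.
\]
Keep the nodes $v_0,\dots,v_{t-1}$. Apply the induction hypothesis to the subtree at $v_t$, and to the largest hanging subtree at each $v_s$ with $s\in I$. The union is a sparse tree. Since $a\mapsto a^c$ is subadditive, its size is at least
\[
\nu_t^c+\sum_{s\in I}(1+n_s^c)\ge2(\nu/\nu_*)^c=\nu^c .
\]
This proves the lemma. \qed

\subsection*{Stars}

The following example adapts that of \citet{devore}. Fix an integer $M\ge3$. For $1\le j\le2M$ let $j'=\min\{j,M\}$ and $t_j=\sqrt{0.28/(j'(j'+1))}$. Then $\sum_{i\ge j}t_i^2=0.28/j$ for $j\le M$, so
\[
a=(0.6,\,0.6,\,t_1,\dots,t_{2M})
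\]
is a unit vector. Take the equation $a^Tx=0$ together with the $2M+2$ equations that set one coordinate to zero. The orthogonality graph is a star, and \eqref{hoffman} holds with $\sigma=1$. For $x^0=(1,1,0,\dots,0)$ we have $\OPT_2=0$.

The MD rule first selects $a$, which gives $x^1=(0.28,\,0.28,\,-1.2t)$. Note that $1.2t_1>0.28>1.2t_2$. The second step therefore zeroes the coordinate of $t_1$. The third and fourth steps zero the first two coordinates, because the residual of $a$ before these steps is $0.168$ and $0$.

After this, suppose only the coordinates of $t_j,t_{j+1},\dots$ remain, where $2\le j<M$. The residual of $a$ is $0.336/j<1.2t_j$, so the next step zeroes the coordinate of $t_j$. Thus
\[
d(x^k,S)^2=\frac{0.4032}{k-2}\qquad(4\le k\le M+2).
\]
Since $M$ is arbitrary, $P(\epsilon)\ge c\,\epsilon^{-2}$ on any family with unbounded degree.

\subsection*{Poor Conditioning}

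Take homogeneous equations with rows $(1,0,0)$, $(0,1,0)$ and $(t,t,s)$, where $2t^2+s^2=1$, $t>1/2$ and $s>0$. For $x^0=(1,1,0)$ we have $\OPT_2=0$. The MD rule selects the third row, after which $\norm{x^1}^2=2s^2$ and $\tau(x^1)=s^2$.

Let $\Delta=\norm{x^1}^2-\norm{x^{1+k}}^2$, which is the sum of the squared lengths of the next $k$ steps. Then
\[
\Delta\le2\ip{x^1,x^1-x^{1+k}}\le2s^2\sqrt{k\Delta},
\]
so $\Delta\le4ks^4$. The error therefore stays at least $s$ for all $k\le1/(4s^2)$.

\subsection*{Proof of Theorem~\ref{thm:main}}

Theorems~\ref{thm:compete} and~\ref{thm:rates} give the upper bounds in Table~\ref{table}, and show that (i) implies (ii) and (iii). The star example gives the last row of the table.

Suppose that $V(1)<\infty$ and $V$ is unbounded. Let $R=\lfloor\log(1/\epsilon)/(2C_0)\rfloor$. Apply Lemma~\ref{lem:subtree} to a breadth-first tree of a ball with $V(R)$ nodes. This gives a sparse tree $T$ of depth at most $R$ with $|T|\ge V(R)^c$, and $|T|\ge L$ when $\epsilon$ is small. By Theorem~\ref{thm:tree}, \eqref{compete} fails for $N=2$ and $k=\lfloor R|T|/5\rfloor$. So $P(\epsilon)\ge c\,\ell\,V(c\ell)^c$ after decreasing $c$, which includes the second row.

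We have $V(R+R')\le V(R)V(R')$ for integers $R$ and $R'$. By Fekete's lemma, if $V$ is finite but not subexponential then $V(R)\ge e^{cR}$ for some $c>0$ and all integers $R\ge0$. This gives the third row.

In $\mathbb Z^d$, let $T$ consist of the origin and the points $(Lk_1,\dots,Lk_{j-1},t,0,\dots,0)$ of $\ell_1$-norm at most $R$, where $1\le j\le d$ and $k_1,\dots,k_{j-1},t$ are positive integers. The parent of such a point is obtained by decreasing $t$ by one. All forks lie in $L\mathbb Z^d\setminus\{0\}$, so $T$ is sparse. For large $R$ it has at least $cR^d$ nodes, and Theorem~\ref{thm:tree} gives the first row.

If (i) fails, the last two rows show that (ii) fails. The examples behind these rows have $\OPT_2=0$, so they satisfy the hypothesis of \eqref{rateopt} for every $s$, with $B=2^sd_0$. If (iii) held, MD would reach relative error $\epsilon$ on them in $O(\epsilon^{-1/s})$ steps for every $s$. They require at least $\epsilon^{-c}$ steps, so (iii) fails too.

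Finally, if $V$ is bounded by a polynomial, then Theorem~\ref{thm:compete} bounds $P(\epsilon)$ by a polynomial in $\ell$. Conversely, suppose $P(\epsilon)$ is bounded by a polynomial in $\ell$. Then the degree is bounded, and either $V$ is bounded or $V(c\ell)^c$ is bounded by a polynomial in $\ell$. In both cases the growth is polynomial. \qed

\end{document}
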